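# A Note on an Elementary Proof of Bayes Factor Consistency for a Point Null

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider testing a single density against all others from independent and identically distributed observations, with an arbitrary proper prior on the alternative. Dass and Lee showed that the Bayes factor is almost surely consistent at the null, at prior-almost every alternative, and at every alternative in the Kullback-Leibler support of the prior. We give a short proof of all three statements. The first two follow together from the variance of a sample proportion and a first passage decomposition. They require neither martingale convergence, nor the strong law of large numbers, nor a theorem on posterior consistency. For the third we shorten the usual argument from the strong law.

MSC: 62G20; 62C10

Key words: Bayes Factor, Consistency, First Passage, Kullback-Leibler Support.

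## 1 Introduction

A Bayesian test of goodness of fit compares the likelihood of a hypothesized density with the average likelihood under a non-parametric prior. One wants the ratio of the two, the Bayes factor, to point eventually to the correct hypothesis. Verdinelli and Wasserman (1998) studied this question for infinite dimensional exponential families. Dass and Lee (2004) treated arbitrary priors. They proved almost sure consistency at a point null, at prior-almost every alternative, and at each alternative in the Kullback-Leibler support. The first two results are the delicate ones, since the prior may put a great deal of mass very close to the null.

Dass and Lee obtain these two results by the method of Doob (1949). They form the joint law of the density and the data, apply martingale convergence to the posterior, and identify the limit by recovering the truth from the infinite sample. For the second result they quote Doob's posterior consistency theorem, a full proof of which is given by Miller (2018). The shortest earlier route known to us is classical. The strong law shows that the two marginal laws of the infinite sample are mutually singular, and one then quotes the convergence theorem for likelihood ratios (Andersen and Jessen (1948); Durrett (2019), Section 4.3). The almost sure convergence is then contained in the quoted theorem.

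We prove both results directly, without any almost sure limit theorem. A single test on the first $m$ observations controls the Bayes factor at *all* sample sizes $n\ge m$. Its error probabilities therefore need only tend to zero, however slowly, and a variance bound supplies such a test.

The ingredients are old. The first passage decomposition is the one behind the inequality of Ville (1939), as in Robbins (1970), and Andersen and Jessen (1948) use the same device. The use of tests to prove consistency goes back to Kraft (1955) and Schwartz (1965). Closest in spirit is Kleijn (2017, Lemma 2.2 and Theorem 2.4), who obtains convergence *in probability* of posterior probabilities from tests with vanishing prior-averaged errors. Wang, Agrawal and Ramdas (2026) prove a related almost sure result under the null for one-parameter mixtures of betting strategies. Our contribution is the short route to the theorems of Dass and Lee.

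Section 2 states the theorems and Section 3 illustrates their scope. Section 4 contains the complete proofs, and Section 5 compares them with the earlier ones.

## 2 Consistency of Bayes Factors

Let $\mu$ be a $\sigma$-finite Borel measure on a Polish space $\mathcal X$, and let $\mathcal F$ be the set of probability densities with respect to $\mu$. Densities that agree $\mu$-a.e. are identified, and no condition is placed on their supports. For $f\in\mathcal F$, write $P_f$ for the corresponding distribution and $P_f^\infty$ for the law of an iid sequence $x_1,x_2,\ldots$ drawn from it. The hypotheses are

$$H_0: f=f_0 \quad\text{versus}\quad H_1: f\neq f_0 .$$

Let $\pi$ be any probability measure on $H_1$. The Bayes factor is

$$B_n=\frac{p_n}{q_n},\qquad p_n=\prod_{i=1}^n f_0(x_i),\qquad q_n=\int\prod_{i=1}^n f(x_i)\,\pi(df). \tag{1}$$

As usual, it is understood in (1) that $f(x)$ is finite and jointly measurable in $(f,x)$. We put $a/0=\infty$ for $a>0$. The value given to $0/0$ will not matter.

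**Definition 1** *The Bayes factor is consistent at $f_0$ if $B_n\to\infty$, $P_{f_0}^\infty$-a.s. It is consistent at $f\in H_1$ if $B_n\to0$, $P_f^\infty$-a.s.*

Write $K(f,g)=\int f\log(f/g)\,d\mu$ for the Kullback-Leibler divergence. The negative part of the integrand is at most $g$, so the integral always exists. By Jensen's inequality it lies in $(0,\infty]$ when $f\ne g$. The Kullback-Leibler support of $\pi$ consists of those $f$ with $\pi\{g:K(f,g)<\epsilon\}>0$ for every $\epsilon>0$.

The following are Theorems 1, 2 and 3 of Dass and Lee (2004).

**Theorem 1** *The Bayes factor is consistent at $f_0$.*

**Theorem 2** *The Bayes factor is consistent at $\pi$-almost every $f\in H_1$.*

**Theorem 3** *The Bayes factor is consistent at every $f\in H_1$ in the Kullback-Leibler support of $\pi$.*

## 3 Examples

Nothing in this section is used in the proofs.

### 3.1 Standard Non-parametric Priors

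Theorems 1 and 2 apply to every prior on densities that gives no mass to $f_0$. Sufficient conditions for the support hypothesis of Theorem 3 are known for Dirichlet normal mixtures, Pólya trees and infinite dimensional exponential families. They are collected, with their sources, in Section 3 of Dass and Lee (2004).

### 3.2 Priors with Much Mass Near the Null

Let $\mu$ be Lebesgue measure on $[0,1]$ and $f_0=1$. Let $\pi$ give mass $w_k$ to $f_k(x)=1+(2x-1)/k$, for $k\ge1$. If $k\ge2n$, then $\prod_{i=1}^n f_k(x_i)\ge(1-1/k)^n\ge1/2$. Hence, for every sample,

$$B_n\le \frac{2}{\sum_{k\ge 2n}w_k}.$$

The divergence in Theorem 1 can therefore be arbitrarily slow, and a proof for general priors cannot rest on exponential growth of $B_n$.

## 4 Proof of Theorems

Let

$$P=P_{f_0}^\infty,\qquad Q=\int P_f^\infty\,\pi(df)$$

be the laws of the data under the two hypotheses. Call an event determined by $x_1,\ldots,x_n$ an *$n$-event*. By Fubini's theorem, the probabilities of an $n$-event under $P$ and $Q$ are the integrals over it of $p_n$ and $q_n$ with respect to $\mu^n$.

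Theorems 1 and 2 rest on two lemmas.

**Lemma 1** *For every $m$-event $C$ and every $t>0$,*

$$P(p_n\le t q_n\text{ for some }n\ge m)\le P(C^c)+t\,Q(C), \tag{2}$$

$$Q(q_n\le t p_n\text{ for some }n\ge m)\le Q(C)+t\,P(C^c). \tag{3}$$

**Proof.** For $n\ge m$, let $D_n$ be the event that $C$ occurs and $n$ is the first index from $m$ onward with $p_n\le tq_n$. Then $D_n$ is an $n$-event on which $p_n\le tq_n$, so $P(D_n)\le t\,Q(D_n)$. The $D_n$ are disjoint subsets of $C$. Thus the left side of (2) is at most

$$P(C^c)+\sum_{n\ge m}P(D_n)\le P(C^c)+t\,Q(C).$$

Interchanging $(P,p_n,C)$ with $(Q,q_n,C^c)$ gives (3). □

**Lemma 2** *There are $m$-events $C_m$ such that $P(C_m^c)\to0$ and $Q(C_m)\to0$.*

**Proof.** List the finite intersections of members of a countable base of $\mathcal X$ as $A_1,A_2,\ldots$, allowing repetitions. Probability measures that agree on these sets are equal, so

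$$d(\nu,\nu')=\sum_{j\ge1}2^{-j}\,|\nu(A_j)-\nu'(A_j)|$$

is a metric. Let $\nu_m$ be the empirical distribution of $x_1,\ldots,x_m$, and put $\epsilon_m=m^{-1/4}$. Under $P_f^\infty$, the proportion $\nu_m(A_j)$ has mean $P_f(A_j)$ and variance at most $1/m$. So $d(\nu_m,P_f)$ has mean at most $m^{-1/2}=\epsilon_m^2$, and Markov's inequality gives

$$P_f^\infty\big(d(\nu_m,P_f)>\epsilon_m\big)\le\epsilon_m\qquad\text{for every } f. \tag{4}$$

Take $C_m=\{d(\nu_m,P_{f_0})\le\epsilon_m\}$. Then $P(C_m^c)\le\epsilon_m$ by (4). If $d(P_f,P_{f_0})>2\epsilon_m$, the triangle inequality places $C_m$ inside the event in (4). Therefore

$$Q(C_m)\le\epsilon_m+\pi\{f:d(P_f,P_{f_0})\le2\epsilon_m\}. \tag{5}$$

The sets on the right decrease to $\{f_0\}$, which has $\pi$-measure zero. □

**Proof of Theorem 1.** Put $C=C_m$ in (2) and let $m\to\infty$. This shows that $P(p_n\le tq_n\text{ infinitely often})=0$ for each $t=1,2,\ldots$. Hence $B_n\to\infty$, $P$-a.s. □

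**Proof of Theorem 2.** In the same way, (3) shows that $B_n\to0$, $Q$-a.s. That is, $\int P_f^\infty(B_n\to0)\,\pi(df)=1$, so the integrand equals $1$ for $\pi$-almost every $f$. □

The last proof uses the strong law and Fatou's lemma in the manner of Schwartz (1965) and of Dass and Lee (2004). Comparing each $g$ directly with $f_0$ removes the need for separate exponential estimates of the numerator and the denominator.

**Proof of Theorem 3.** Since $K(f,f_0)>0$, the set $G=\{g:K(f,g)<K(f,f_0)\}$ has positive prior mass. Fix $g\in G$. As $K(f,g)$ is finite, $g$ is positive $P_f$-a.s., and $\log(g/f_0)$ has $P_f$-mean

$$K(f,f_0)-K(f,g)\in(0,\infty].$$

Apply the strong law of large numbers, after truncating from above if the mean is infinite. It follows that, $P_f^\infty$-a.s.,

$$g(x_i)>0\text{ for all }i\qquad\text{and}\qquad\prod_{i=1}^n\frac{g(x_i)}{f_0(x_i)}\to\infty. \tag{6}$$

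By Fubini's theorem, $P_f^\infty$-almost every sequence satisfies (6) for $\pi$-almost every $g\in G$. For such a sequence $q_n>0$ for all $n$, and Fatou's lemma gives

$$\liminf_{n\to\infty}\frac1{B_n}\ \ge\ \int_G\liminf_{n\to\infty}\prod_{i=1}^n\frac{g(x_i)}{f_0(x_i)}\,\pi(dg)=\infty. \qquad\square$$

## 5 Discussion

Both earlier proofs of Theorems 1 and 2 described in Section 1 have three steps. They separate the hypotheses on the infinite sample by the strong law, prove that a posterior probability or likelihood ratio converges, and identify its limit. The identification requires extending a relation from $n$-events to all events, because the separating event depends on the whole sequence. This remains so when the martingale theorem is replaced by the direct argument of Andersen and Jessen.

Here the hypotheses are separated only approximately, by an $m$-event. The strong law is then replaced by the variance bound (4), and the other two steps by the single sum in Lemma 1. No limit has to be constructed or identified, and conditional expectations, posteriors and the weak topology on $\mathcal F$ do not appear. Theorem 2 needs no argument of its own, since it is Theorem 1 with $P$ and $Q$ interchanged. For Theorem 3 the gain is only one of economy, and the underlying idea is the known one.

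The proof also gives a finite sample statement. By (2), (4) and (5), for all $m\ge1$ and $t>0$,

$$P_{f_0}^\infty(B_n\le t\text{ for some }n\ge m)\le(1+t)\,m^{-1/4}+t\,\pi\{f:d(P_f,P_{f_0})\le2m^{-1/4}\}.$$

We have not tried to optimize the exponent. Some dependence on the prior is unavoidable: if the weights in Section 3.2 are carried by $k\ge2m$, then $B_m\le2$ for every sample.
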